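# One Spare Hidden Unit—How Far the Fluctuation of the Training Error Cancels in a Hierarchy of Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Information criteria for unfaithful networks neglect a random term of order $t^{-1/2}$, where $t$ is the number of examples, on the ground that all models of a hierarchy share it. We ask how accurately it is shared. For every analytic hidden unit and every input distribution, two widths can be compared with a loss of $(\log t)^{O(1)}/t$, uniformly over all systems with bounded output. The logarithm cannot be removed. For Gaussian radial basis networks, every criterion for choosing between the least squares networks with $h$ and $h+1$ units loses at least order $(\log t)^b/t$, where $b$ grows like $h^{1/3}$ along a sequence of widths. A different learning rule with $h+1$ units, however, comes within $O(1/t)$ of the best network with $h$ units. Aggregation methods use $2h$ units for a fast rate.**

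## I. Introduction

To decide whether a network needs more hidden units, one compares training errors and adds a correction for complexity. The Network Information Criterion (NIC) of Murata, Yoshizawa and Amari [1] supplies this correction for models which do not contain the true system, extending the criteria of Akaike [2] and Takeuchi [3]. The correction has order $1/t$. The training error also contains a much larger random term $U/\sqrt t$, which the criterion leaves untouched.

The justification in [1] distinguishes two cases. If a smaller network is about as good as a larger one, their terms $U$ should nearly agree. If it is much worse, the difference in error dominates $U/\sqrt t$. The first assertion does not follow from inclusion of the models. For example, let one model be $\{f\}$ and the other $\{f,g\}$, where $f$ and $g$ are different but equally good. Then the two terms $U$ generally differ by order one. Network models are not convex, and they too contain distant networks of equal quality. We therefore ask whether the hierarchy of hidden units has some further property which makes $U$ cancel, and how exact the cancellation is. The answer should be uniform in the system, since selection is difficult only when the two errors are close.

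Section II defines the models and the loss incurred by a criterion. Section III shows that, on networks of bounded width, the mean square norm controls a much stronger norm. This holds without any regularity of the parameter, so critical values are included.

Section IV contains three theorems. The first says that $U$ cancels up to a power of a logarithm. The second says that such a power is necessary and that no criterion avoids it. The third gives a learning rule which attains the rate $1/t$ with a single additional unit. Section V compares these results with earlier work, in particular the slow rates for nonconvex models [4] and aggregation [5], [6].

## II. Discrepancy and the Hierarchy of Networks

A system emits an output $y\in[-1,1]$ for an input $x$. The input distribution $q(x)$ is arbitrary but fixed, and need not have a density. Nothing is assumed about $q(y|x)$. A training set of $t\ge3$ independent examples has empirical distribution $q^*$. We write $E$ and $E^*$ for expectations under $q$ and $q^*$, and $\mathbf E$ for the average over training sets. The norms of $L^2(q)$ and $L^2(q^*)$ are $\|\cdot\|$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(q)$.

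A hidden unit is a measurable function $\varphi_w(x)\in[-1,1]$ whose parameter $w$ lies in a compact box $W$. We assume that it is *analytic*: the functions $w\mapsto\varphi_w(x)$ extend holomorphically to one complex neighborhood of $W$, with a bound independent of $x$. Sigmoidal units such as $\tanh$ with bounded inputs are examples, and so are Gaussian radial basis units with arbitrary inputs. For a fixed $B>0$ and $h\ge1$, put

$$M_h=\Big\{\sum_{j=1}^h c_j\varphi_{w_j}:\ |c_j|\le B,\ w_j\in W\Big\}.$$

Positive constants $c,C,\kappa$ may depend on the unit, $W$, $B$, the widths and $q(x)$. **They never depend on $q(y|x)$ or $t$.**

*Definition 1:* The discrepancy and the training error are

$$D(f)=\tfrac12E(y-f)^2,\qquad D^*(f)=\tfrac12E^*(y-f)^2 .$$

Let $f_h$ and $\hat f_h$ be any minimizers of $D$ and $D^*$ in $M_h$, and put

$$D_h=D(f_h),\qquad U_h=\sqrt t\,\{D(f_h)-D^*(f_h)\}.$$

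All choices depending on the training set are taken to be measurable.

*Definition 2:* Let $h<H$. A *criterion* is any rule which uses the training set to select $\hat f_h$ or $\hat f_H$. Its *regret* is the discrepancy of the selected network minus $\min\{D(\hat f_h),D(\hat f_H)\}$.

The special property of this hierarchy is that any unit can be attached to any network. Let

$$\eta(f)=\max_w|E(y-f)\varphi_w|,\qquad \eta^*(f)=\max_w|E^*(y-f)\varphi_w|,$$

and let $\lambda=B/(1+hB)<1$.

*Definition 3:* The *extension* of $f\in M_h$ is $f^+=f+\lambda E^*[(y-f)\varphi_w]\,\varphi_w$, where $w$ attains $\eta^*(f)$.

This is the usual greedy step [7]. Since $\eta^*(f)\le1+hB$, we have $f^+\in M_{h+1}$, and expanding the square gives

$$D^*(f^+)\le D^*(f)-\tfrac\lambda2\,\eta^*(f)^2. \tag{1}$$

The same construction under $q$ lowers $D$ by at least $\lambda\eta(f)^2/2$.

## III. Uniform Estimates for Analytic Networks

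The difference of two networks can be very small although its weights are large. The first lemma gives estimates which remain proportional to the size of that difference. We use the increasing function

$$\omega(s)=s\log^\kappa(e^\kappa+1/s),\qquad\omega(0)=0,$$

which satisfies $\omega(Cs)\le C\omega(s)$ for $C\ge1$.

*Lemma 1:* For each $N$ there are constants $C,\kappa$, a set $X_0$ of inputs of probability one, and a bounded measurable map $\Phi$ from $X_0$ to a separable Hilbert space, with the following properties.

1. Each $u\in M_N$ has the form $u(x)=(\beta_u,\Phi(x))$ on $X_0$, with $|\beta_u|\le C\|u\|$.
2. For each $u\in M_N$ and each signed measure $\rho$ on $X_0$ of total variation at most one,

$$\Big|\int u\,d\rho\Big|\le C\|u\|\ \omega\Big(\max_w\Big|\int\varphi_w\,d\rho\Big|\Big). \tag{2}$$

The proof is in Appendix A. Inequality (2) says that a residual which correlates with a normalized network correlates almost as strongly with one unit. From now on we take $N=2H$, so that $u\pm v\in M_N$ for $u,v\in M_H$.

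*Lemma 2:* There is a random variable $\xi\ge0$ with

$$\mathbf E\,\xi^2\le C/t,\qquad \Pr\{\xi^2>Cz/t\}\le e^{-z}\quad(z\ge1),$$

such that, almost surely, all $u,v\in M_H$ satisfy

$$|D(u)-D(v)-D^*(u)+D^*(v)|\le C\xi\,\|u-v\|. \tag{3}$$

There is also a constant $\xi_0>0$ such that, when $\xi\le\xi_0$,

$$\|u-v\|\le2\|u-v\|_*,\qquad \|u-v\|\le C\{\eta^*(u)+\eta^*(v)\}. \tag{4}$$

The proof is in Appendix B.

## IV. Comparison of Two Widths

*Theorem 1:* Let $h<H$ and $\delta=D_h-D_H$. The following statements hold for every system.

1. The fluctuation terms satisfy

$$\operatorname{Var}(U_h-U_H)\le C\delta\log^{2\kappa}(e+1/\delta),$$

where the right side is zero if $\delta=0$.

2. There is a random variable $Z\ge0$ with $\mathbf EZ\le C(\log t)^{2\kappa}/t$ such that, for every $f\in M_h$, the decrease $\Gamma=D^*(f)-D^*(\hat f_H)$ of the training error satisfies

$$|D(f)-D(\hat f_H)-\Gamma|\le\sqrt{\Gamma Z}+Z. \tag{5}$$

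3. We have $D(\hat f_H)\le D_h+2Z$. If a criterion selects $\hat f_H$ exactly when $D^*(\hat f_h)-D^*(\hat f_H)>\mathrm{pen}$, then its regret is at most $2\max(\mathrm{pen},0)+2Z$. The penalty may depend on the data.

The proof is in Appendix C. For the NIC, pen is the difference of the two terms $\operatorname{tr}(G^*Q^{*-1})/t$. Thus neglecting $U$ costs at most a power of $\log t$ divided by $t$. One might expect the logarithm to be an artifact of the proof, but it is not.

*Theorem 2:* Let $x$ be standard normal in $\mathbf R^3$, and let $\varphi_w(x)=\exp(-|x-w|^2/2)$ with $W=[-1,1]^3$. For an integer $b\ge2$, let

$$h=4(b+3)^3,\qquad H=h+1.$$

1. There are systems with arbitrarily small $\delta>0$ for which $\operatorname{Var}(U_h-U_H)\ge c\,\delta\log^b(1/\delta)$.
2. For all large $t$, every criterion has expected regret at least $c(\log t)^b/t$ for some system.
3. For all large $t$, some system satisfies $\mathbf E D(\hat f_H)-D_h\ge c(\log t)^b/t$.

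The proof occupies Appendices D and E. It uses two tight clusters, of $h$ and $h+1$ units, which agree in many moments. The system contains a rapid oscillation which makes the clusters nearly equally good, although small changes of the first cluster hardly detect it.

The larger cluster in this example has no unit left to add. The second inequality in (4) contains no logarithm, and it says that of two distant networks at least one can be improved considerably by an extension. This suggests keeping one unit in reserve.

*Spare Unit Rule:* Among the networks $f\in M_h$ satisfying

$$D^*(f)\le D^*(\hat f_h)+\tfrac\lambda4\,\eta^*(f)^2, \tag{6}$$

choose one with the **largest** value of $\eta^*(f)$. Output its extension $\tilde f\in M_{h+1}$.

The set defined by (6) is compact and contains $\hat f_h$, so the rule is well defined. It requires no knowledge of $q(x)$.

*Theorem 3:* For every analytic unit, every input distribution and every $h$, the following statements hold.

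1. For every system, $\mathbf ED(\tilde f)\le D_h+C/t$. Moreover, for $z\ge1$, we have $D(\tilde f)\le D_h+Cz/t$ with probability at least $1-e^{-z}$.
2. Suppose that the units span an infinite-dimensional subspace of $L^2(q)$. Then, for all large $t$, every learning rule with values in $M_h$ has expected discrepancy at least $D_h+c/\sqrt t$ for some system.

The proof is in Appendix F.

## V. Discussion

For a fixed system and regular models, Vuong [8] showed that the likelihood ratio has different limiting behavior according to whether the two optimal distributions coincide. This is the dichotomy used in [1] and [3]. Theorem 1 covers the transition between its two cases and allows critical parameters.

Fast rates are usually derived from a condition bounding the variance of a loss difference by its mean. Examples are the local margin conditions of Arlot and Bartlett [9] and the renormalizable condition of Watanabe [10], who showed that the condition can fail for unfaithful singular models. Theorem 1 assumes no such condition. It proves one, up to a logarithm, between the optima of different widths.

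Lee, Bartlett and Williamson [4] identified nonconvexity as the cause of the rate $t^{-1/2}$. The second part of Theorem 3 combines their two-point argument with nonuniqueness of best approximations (compare [11]), and is included to show that the spare unit is needed. Audibert's star algorithm [5], analyzed for general classes by Liang, Rakhlin and Sridharan [6], obtains fast rates by mixing two members of the class. For networks this uses $2h$ units. We establish an inequality of the kind used in [6] with only $h+1$ units. In exchange, our constant depends on the input distribution, whereas their bound does not require this.

Several tools have precedents. Normalized differences from a fixed true model were studied for perceptrons by Rynkiewicz [12] and for mixtures by Gassiat and van Handel [13]. Ideals of analytic functions of the parameter are used in singular learning theory [14], and division in such ideals gives uniform inequalities for analytic families [15]. Clusters with matching moments are standard in lower bounds for mixtures [16]. Appendix D uses the idea of Kergin interpolation [17] and the classical rank argument for moment matrices [18].

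The results have limits. They concern squared loss, bounded weights and exact global optimization. We do not bound the NIC penalty itself. The constants in Lemma 1 are not explicit, and the best power of the logarithm is not determined. Theorem 2 also leaves open whether a logarithm is needed for sigmoidal units or for small widths.

## VI. Conclusion

The fluctuation of the training error cancels along a hierarchy of analytic networks because a single unit detects almost any improvement that a larger network can make. The cancellation holds up to a power of a logarithm, which in general no choice between least squares networks can remove. Keeping one unit in reserve attains the rate $1/t$ relative to the smaller model, uniformly over unfaithful systems.

## Appendix

### A. Proof of Lemma 1

We use two published results.

- The ring of real analytic functions on a compact real analytic manifold is Noetherian (Frisch [19]).
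- For an open set $\Omega\subset\mathbf R^m$, an ideal of $C^\infty(\Omega)$ generated by finitely many real analytic functions is closed (Malgrange [20, Ch. VI]). By a partition of unity, the same holds on a torus.

The parameters of $M_N$ fill a box of some dimension $m$. Write each coordinate as an affine function of the cosine of an angle. This represents $M_N$ as a family $u_\theta$ indexed by the torus $\mathbf T^m$. Let $\Phi(x)$ be the function $\theta\mapsto u_\theta(x)$. It extends boundedly to a fixed complex strip, so its Fourier coefficients are at most $Ce^{-c|n|}$, uniformly in $x$. This bound justifies interchanging integrals in $x$ with continuous functionals on $C^\infty(\mathbf T^m)$.

For bounded measurable $\chi$, put $F_\chi(\theta)=\langle\chi,u_\theta\rangle$. By Frisch's theorem, finitely many of these functions, $F_{\chi_1},\dots,F_{\chi_J}$, generate the same analytic ideal as all of them. Let $I$ be the ideal they generate in $C^\infty(\mathbf T^m)$. By Malgrange's theorem, $I$ is a Fréchet space.

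Apply the open mapping theorem to the surjection $(a_i)\mapsto\sum a_iF_{\chi_i}$ onto $I$. It gives an integer $k$ such that each $F\in I$ has a representation with $\sup|a_i|\le C\|F\|_{C^k}$. Since $|F_{\chi_i}(\theta)|\le\|\chi_i\|\|u_\theta\|$, we obtain

$$|F(\theta)|\le C\|u_\theta\|\,\|F\|_{C^k}\le C\|u_\theta\|\,|F|\qquad(F\in I). \tag{7}$$

Here $|F|$ is the norm of the Sobolev space of order $k+m$, which is our Hilbert space.

We next show that $\Phi(x)\in I$ almost surely. As $I$ is closed in a separable Fréchet space, it is the common kernel of countably many continuous functionals $\Lambda$. Each satisfies $E[\chi\,\Lambda(\Phi)]=\Lambda(F_\chi)=0$ for all bounded $\chi$. Hence all of them annihilate $\Phi(x)$ on a set $X_0$ of probability one.

By (7), evaluation at $\theta$ is represented on $I$ by a vector of length at most $C\|u_\theta\|$. This proves the first assertion.

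For the second, let $F=\int\Phi\,d\rho$ and $s=\max_w|\int\varphi_w\,d\rho|$. Then $\sup_\theta|F(\theta)|\le NBs$, so

$$|F|^2\le C\sum_{n\in\mathbf Z^m}(1+|n|)^{2(k+m)}\min(s,e^{-c|n|})^2\le C\omega(s)^2$$

with $\kappa=k+2m$. Since $\int u\,d\rho=(\beta_u,F)$, inequality (2) follows. □

### B. Proof of Lemma 2

Put

$$\xi=|(E^*-E)[y\Phi]|+|(E^*-E)[\Phi\otimes\Phi]|,$$

with the Hilbert–Schmidt norm in the second term. Both terms are norms of centered averages of bounded independent vectors, so $\mathbf E\xi^2\le C/t$. Replacing one example changes $\xi$ by at most $C/t$, and the bounded differences inequality gives the tail bound.

The difference of the losses of $u$ and $v$ is $-y(u-v)+(u-v)(u+v)/2$. Lemma 1 therefore gives (3). It also gives

$$\big|\|u-v\|_*^2-\|u-v\|^2\big|\le C\xi\|u-v\|^2,$$

and hence the first inequality in (4).

For the second, assume $\|u-v\|>0$ and apply (2) to $u-v$ and $\rho=(u-v)q^*/\|u-v\|_*$. We get $\|u-v\|_*\le C\|u-v\|\omega(s)$, where

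$$s=\frac{\max_w|E^*(u-v)\varphi_w|}{\|u-v\|_*}\le\frac{\eta^*(u)+\eta^*(v)}{\|u-v\|_*}.$$

Thus $\omega(s)\ge c$, and so $s$ is bounded below by a positive constant. □

The same argument with $q$ in place of $q^*$ gives

$$\max_w|\langle u,\varphi_w\rangle|\ge c\|u\|\qquad(u\in M_N). \tag{8}$$

### C. Proof of Theorem 1

Since $M_{h+1}\subset M_H$, the version of (1) under $q$ gives $\eta(f_h)^2\le2\delta/\lambda$. Apply (2) to the residual measure of $f_h$, divided by $1+hB$. Then

$$\tfrac12\|f_H-f_h\|^2=E[(y-f_h)(f_H-f_h)]-\delta\le C\|f_H-f_h\|\,\omega(\sqrt\delta).$$

The variance of $U_h-U_H$ is the variance of the loss difference on one example, which is at most $C\|f_H-f_h\|^2$. This proves the first assertion.

Suppose $\xi\le\xi_0$. The same argument under $q^*$, together with the first inequality in (4), gives

$$\|\hat f_H-f\|\le C\omega(\sqrt\Gamma)\le C\omega(\sqrt\Gamma+t^{-1/2})\le C(\sqrt\Gamma+t^{-1/2})(\log t)^\kappa.$$

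By (3), inequality (5) holds with $Z=C(\xi^2+1/t)(\log t)^{2\kappa}$. If $\xi>\xi_0$, the left side of (5) is bounded by a constant, so the same choice works after enlarging $C$.

Finally, (5) implies $-2Z\le D(f)-D(\hat f_H)\le2\Gamma+2Z$. Taking $f=f_h$ and $f=\hat f_h$ proves the third assertion. □

### D. Two Lemmas on a Grid

Let $\mathcal P_j$ denote the polynomials of degree at most $j$ on $\mathbf R^3$, normed by their coefficients. Put

$$a=2b+6\ge10,\qquad p=3(a-1),\qquad r=(p-1)/2.$$

Then $p$ is odd, $a+3\le r$, and $r+a+2=p-b$.

Divide the grid $\{0,\dots,a-1\}^3$ into $A_0=\{v:v_1+v_2+v_3\le r\}$ and its complement $A_1$. Reflection in the center exchanges the two parts, so each has $a^3/2=h$ points.

The polynomials $\prod_j\binom{w_j}{v_j}$, $v\in A_0$, have an invertible triangular evaluation matrix on $A_0$. Hence there are $\ell_v\in\mathcal P_r$ equal to one at $v$ and zero on the rest of $A_0$. We also use

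$$\pi_j(w)=\prod_{i=0}^{a-1}(w_j-i),\qquad j=1,2,3.$$

Their common zeros, even in projective space, are exactly the grid points, and their gradients are independent there.

Let $T$ be the signed measure on the grid which takes the forward difference of order $a-1$ in each variable. All its weights are nonzero, and it annihilates $\mathcal P_{p-1}$. Moreover,

$$\text{every measure on the grid annihilating }\mathcal P_{p-2}\text{ equals }PT\text{ for some }P\in\mathcal P_1. \tag{9}$$

Indeed, the monomials with all exponents below $a$ form a basis of the functions on the grid. Only four have degree above $p-2$, and the measures $PT$ form a space of dimension four.

Finally, let $\sigma$ be the restriction of $T$ to $A_0$, with its weight at the origin doubled. Then $\sigma$ has support $A_0$, of size $h$, and $\sigma-T$ has support $A_1\cup\{0\}$, of size $h+1$.

Say that a family of finite subsets of a cube has *order* $j$ if, on each of them, every smooth $\psi$ agrees with some $P\in\mathcal P_j$ of norm at most $C\|\psi\|_{C^j}$, with one constant $C$ for the family.

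*Lemma 3:*

1. Adding an arbitrary point of the cube to each set raises the order by at most one. In particular, sets of $n$ points have order $n-1$.
2. There is $\varrho\in(0,1/2)$ such that the sets $\{\epsilon v,\epsilon v':v\in A_0\}\subset W$, with $|v'-v|\le\varrho$ and $\epsilon>0$ small, have order $r+a$. The same holds for $A_1$.

*Proof:* For the added point $z$, write

$$\psi(w)=\psi(z)+\sum_i(w_i-z_i)\int_0^1\partial_i\psi(z+s(w-z))\,ds.$$

Replacing each integral by its interpolant on the original set proves the first assertion.

For the second, put $j=r+a$. Using $\ell_v$ and $\pi_i\ell_v$, we can prescribe arbitrary values and gradients on $A_0$ by an element of $\mathcal P_j$. Therefore, for small $\varrho$, the map

$$P\longmapsto\Big(P(v),\ \int_0^1\nabla P(v+s(v'-v))\,ds\Big)_{v\in A_0}$$

has a uniformly bounded right inverse. These data determine the values at both $v$ and $v'$.

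Subtract from $\psi$ its Taylor polynomial of degree $j-1$ at zero, and call the remainder $\psi_0$. The data of $\psi_0(\epsilon\,\cdot)$ are $O(\epsilon^j\|\psi\|_{C^j})$, so they are matched by some $P\in\mathcal P_j$ with norm of that size. Then $P(\cdot/\epsilon)$ interpolates $\psi_0$ and has norm $O(\|\psi\|_{C^j})$. The statement for $A_1$ follows in the same way, using the reflected polynomials. □

*Lemma 4:* Let $\sigma_n$ be signed measures on $\mathbf R^3$ with at most $h+1$ atoms, and suppose that $\sigma_n(P)\to\sigma(P)$ for all $P\in\mathcal P_{p-1}$. Then, along a subsequence, the limits of the atoms include all of $A_0$ or all of $A_1\cup\{0\}$.

*Proof:* We pass to subsequences freely. Assume that the number of atoms is constant and that each converges in projective space. Let $S$ be the set of grid points which occur as limits. For each point of $S$, mark one atom converging to it.

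*Step 1: at most one atom is unmarked.* Let $\mathcal V_n$ be the span of the evaluations at the atoms, as functionals on $\mathcal P_r$. We may assume $\mathcal V_n\to\mathcal V$, where $\dim\mathcal V\le h+1$.

If $\mathcal V$ annihilates $P$, then $P$ is a limit of polynomials $P_n\in\mathcal P_r$ vanishing at all atoms. Since $2r=p-1$, we have $\sigma(P\ell_v)=\lim\sigma_n(P_n\ell_v)=0$. Thus $P$ vanishes on $A_0$. It follows that $\mathcal V$ contains the $h$-dimensional span $\mathcal V_0$ of the evaluations on $A_0$.

Suppose two atoms are unmarked, and let $i\le2$ be the number of distinct grid points among their limits. Let $Y_n$ consist of these two atoms and the $i$ corresponding marked atoms. Their evaluations are independent on $\mathcal P_r$, so their spans converge to a subspace $\mathcal Y\subset\mathcal V$ of dimension $i+2$. Hence

$$\dim(\mathcal Y\cap\mathcal V_0)\ge i+1. \tag{10}$$

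Regard $\mathcal P_r$ as the forms of degree $r$ in four variables, and pass to an affine chart containing the limits of $Y_n$. This only rescales each evaluation. We keep the notation $\pi_j$ for the corresponding polynomials in this chart.

Take $\Lambda\in\mathcal Y\cap\mathcal V_0$, and write it as a limit on $\mathcal P_r$ of measures $\Lambda_n$ supported on $Y_n$. Since $a+3\le r$ and $\Lambda\in\mathcal V_0$, we have $\Lambda_n(\pi_jP)\to0$ for $P\in\mathcal P_3$. The sets $Y_n$ have order three by Lemma 3. Consequently $\Lambda_n(\pi_j\psi)\to0$ for every smooth $\psi$.

Now let $P\in\mathcal P_r$ vanish at the $i$ grid points. Near each of them the $\pi_j$ are local coordinates, and near any other limit of $Y_n$ some $\pi_j$ is nonzero. Thus $P=\sum_j\pi_j\psi_j$, with smooth $\psi_j$, in a neighborhood of all these limits. Hence $\Lambda(P)=0$. So $\Lambda$ is a combination of $i$ fixed evaluations, which contradicts (10).

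*Step 2: identification of $S$.* If every atom is marked, put $Q_n=1$. Otherwise let $z_n$ be the unmarked atom and put

$$Q_n(w)=\frac{d\cdot(w-z_n)}{1+|z_n|}$$

for a generic vector $d$. In both cases $Q_n$ tends to an affine function $Q$ which is nonzero at every grid point outside $S$.

The measure $Q_n\sigma_n$ lives on the marked atoms. Let $\tau_n=(1+\|Q_n\sigma_n\|_{TV})^{-1}$. We may assume that $\tau_n\to\tau$ and $\tau_nQ_n\sigma_n\to\rho$, where $\rho$ is supported on $S$ and $\tau+\|\rho\|_{TV}=1$. By (9),

$$\rho=\tau Q\sigma+PT,\qquad P\in\mathcal P_1.$$

At least $h-2$ grid points lie outside $S\cup\{0\}$. Those in $A_1$ are zeros of $P$, and those in $A_0$ are zeros of $P+\tau Q$. A nonzero affine function has at most $a^2$ zeros on the grid, and $2a^2<h-2$. Therefore $P=0$ or $P=-\tau Q$, that is,

$$\rho=\tau Q\sigma\quad\text{or}\quad\rho=\tau Q(\sigma-T).$$

In either case $\tau\ne0$. Outside $S$ the measure $\rho$ vanishes and $Q$ does not, so $S$ contains the support of $\sigma$ or that of $\sigma-T$. □

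### E. Proof of Theorem 2

*Step 1: networks as measures.* To $u=\sum c_j\varphi_{w_j}$ associate the measure $m_u$ with mass $2^{-3/2}e^{-|w_j|^2/4}c_j$ at $w_j$. Completing the square gives

$$\langle\chi,u\rangle=m_u(K\chi),$$

where $K\chi(w)$ is the mean of $\chi$ under $N(w/2,I/2)$. The operator $K$ maps each $\mathcal P_j$ onto itself. Hence $u$ determines $m_u$, and each moment of $m_u$ is bounded by a constant times $\|u\|$. If the centers of $u$ belong to a family of sets of order $j$, it follows that

$$|\langle\chi,u\rangle|\le C\|K\chi\|_{C^j(W)}\|u\|. \tag{11}$$

For small $\epsilon>0$, define $f$ and $g$ by letting $m_f$ and $m_g$ be the images of $\gamma\sigma$ and $\gamma(\sigma-T)$ under $v\mapsto\epsilon v$. Fix $\gamma>0$ so small that $f\in M_h$, $g\in M_H$ and $|f|\le1/4$. Put $\Delta=\epsilon^p$.

For smooth $\psi$, the number $T(\psi(\epsilon\,\cdot))$ is $\Delta$ times an average of $(\partial_1\partial_2\partial_3)^{a-1}\psi$ over $[0,(a-1)\epsilon]^3$. In particular, $\|g-f\|\le C\Delta$.

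Let $u\in M_H$ satisfy $\|u-f\|\le c_0\epsilon^{p-1}$. After rescaling, the moments of $m_u/\gamma$ of degree below $p$ differ from those of $\sigma$ by at most $Cc_0$. By Lemma 4, if $c_0$ is small enough, the rescaled measure has an atom within $\varrho$ of every point of $A_0$, or within $\varrho$ of every point of $A_1\cup\{0\}$. Call the two resulting sets of networks $\mathcal N_f$ and $\mathcal N_g$. For small $\epsilon$ they contain $f$ and $g$, respectively, and $\mathcal N_g$ is disjoint from $M_h$.

*Step 2: oscillating functions.* For $1\le\nu\le1/(p\epsilon)$, let

$$\chi_\nu(x)=\pm\nu^{-p}e^{3\nu^2}\sin\{2\nu(x_1+x_2+x_3)\}.$$

Then $K\chi_\nu=\pm\nu^{-p}\sin\{\nu(w_1+w_2+w_3)\}$. Since $p$ is odd, the averaging formula shows that, with the proper sign,

$$\gamma\Delta/2\le\langle\chi_\nu,g-f\rangle\le\gamma\Delta. \tag{12}$$

By Lemma 3, the centers of $u-f$ have order $2h$ for $u\in M_H$, and order $r+a+1$ for $u\in\mathcal N_f$. The centers of $u-g$ have order $r+a+2=p-b$ for $u\in\mathcal N_g$. Thus (11) gives, with constants independent of $\epsilon$ and $\nu$,

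$$
\begin{aligned}
|\langle\chi_\nu,u-f\rangle|&\le C\nu^{2h}\|u-f\| &&(u\in M_H),\\
|\langle\chi_\nu,u-f\rangle|&\le C\nu^{-b}\|u-f\| &&(u\in\mathcal N_f),\\
|\langle\chi_\nu,u-g\rangle|&\le C\nu^{-b}(\|u-f\|+\Delta) &&(u\in\mathcal N_g).
\end{aligned}\tag{13}
$$

*Step 3: the systems.* Set $\nu^2=\frac16\log(1/\Delta)$, which is admissible for small $\epsilon$. Then $|\Delta\chi_\nu|\le\sqrt\Delta$. Let $y=\pm1$ have conditional mean $\mu_s=f+s\Delta\chi_\nu$. For this system,

$$R_s(u):=D(u)-D(f)=\tfrac12\|u-f\|^2-s\Delta\langle\chi_\nu,u-f\rangle.$$

By (12), there is a constant $s_1$ with $R_{s_1}(g)\le-\Delta^2$. We use only $s\in[0,s_1]$, so $|\mu_s|\le1/2$ for small $\epsilon$.

We record three consequences of (13). First, for $u\in M_H$,

$$R_s(u)\le\Delta^2+\Delta\|u-f\|\ \Longrightarrow\ u\in\mathcal N_f\cup\mathcal N_g\ \text{ and }\ \|u-f\|\le C_1\Delta. \tag{14}$$

Indeed, the first line of (13) gives $\|u-f\|\le C\nu^{2h}\Delta\le c_0\epsilon^{p-1}$. The other lines and (12) then give $|\langle\chi_\nu,u-f\rangle|\le C(\Delta+\|u-f\|)$, which yields the bound $C_1\Delta$.

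Second, the middle line of (13) gives

$$R_s(u)\ge-C_2\Delta^2\nu^{-2b}\qquad(u\in\mathcal N_f). \tag{15}$$

Third, apply (12) and the last line of (13) with a sufficiently large *constant* frequency $\nu_0$. We obtain

$$\langle\chi_{\nu_0},u-f\rangle\ge\gamma\Delta/4\qquad(u\in\mathcal N_g,\ \|u-f\|\le C_1\Delta). \tag{16}$$

In particular, $\|u-f\|\ge c\Delta$ throughout $\mathcal N_g$.

The function $J(s)=\inf_{\mathcal N_g}R_s$ is continuous, with $J(0)\ge c\Delta^2$ and $J(s_1)\le-\Delta^2$. We can therefore give it any prescribed value of size $o(\Delta^2)$.

*Step 4: the first assertion.* Choose $s$ with $J(s)=-2C_2\Delta^2\nu^{-2b}$. By (14) and (15), we have $f_H\in\mathcal N_g$, $f_h\in\mathcal N_f$, and

$$C_2\Delta^2\nu^{-2b}\le\delta\le2C_2\Delta^2\nu^{-2b}.$$

Since $R_s(f_h)\le0$, (13) gives $\|f_h-f\|\le C\Delta\nu^{-b}$. Hence $\|f_H-f_h\|\ge c\Delta$. Conditioning on the input,

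$$\operatorname{Var}(U_h-U_H)\ge E[(1-\mu_s^2)(f_H-f_h)^2]\ge c\Delta^2\ge c\,\delta\log^b(1/\delta).$$

*Step 5: the other assertions.* We use a standard two-point estimate. Suppose two systems with outputs $\pm1$ have conditional means bounded by $3/4$ and differing by at most $\ell/\sqrt t$. The likelihood ratio of their training sets has second moment at most $(1+3\ell^2/t)^t$. Hence every event $\Omega$ satisfies

$${\Pr}'(\Omega)^2\le e^{3\ell^2}\Pr(\Omega). \tag{17}$$

For a small constant $\alpha>0$, take

$$\Delta=\alpha(\log t)^b/\sqrt t,\qquad\zeta=\Delta/\sqrt t.$$

For large $t$ we have $1/t=o(\zeta)$, $\zeta=o(\Delta^2)$ and $\Delta^2\nu^{-2b}\le C\alpha\zeta$. Choose $s$ with $J(s)=\zeta$, and choose $u_0\in\mathcal N_g$ with $R_s(u_0)\le2\zeta$.

The first system has mean $\mu_s$. The second has mean $\mu_s+L\chi_{\nu_0}/\sqrt t$, with a constant $L$ chosen below. Write $R'$ for its discrepancy relative to $f$. By (14) and (16),

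$$R'(u_0)\le(2-\gamma L/4)\zeta.$$

Put $R^*(u)=D^*(u)-D^*(f)$. By Lemma 2 there is a constant $C_3$, independent of $L$ and $\alpha$, such that the event

$$\Omega=\{|R^*(u)-R'(u)|\le C_3\|u-f\|/\sqrt t\ \text{ for all }u\in M_H\}$$

has probability at least $1/2$ under the second system. On $\Omega$ we also have $|R^*(u)-R_s(u)|\le C_L\|u-f\|/\sqrt t$, where $C_L$ depends on $L$. Both least squares networks have $R^*\le0$, so (14) applies to them for large $t$.

On $\Omega$, any $u\in\mathcal N_f$ with $R^*(u)\le0$ satisfies $\|u-f\|\le C\Delta\nu^{-b}+2C_L/\sqrt t$, by (13). Therefore

$$|R_s(u)|,\ |R'(u)|\le(C\alpha+o(1))\zeta\le\zeta/2 \tag{18}$$

for small $\alpha$ and large $t$. This applies to $\hat f_h$. On the other hand,

$$R'(\hat f_H)\le R'(u_0)+2C_1C_3\zeta\le-\zeta$$

if $L$ is large enough, independently of $\alpha$. By (18), $\hat f_H\notin\mathcal N_f$. So $\hat f_H\in\mathcal N_g$ and $R_s(\hat f_H)\ge\zeta$.

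Thus, on $\Omega$, selecting $\hat f_H$ costs at least $\zeta/2$ under the first system, and selecting $\hat f_h$ costs at least $\zeta/2$ under the second. One of these two parts of $\Omega$ has probability at least $1/4$ under the second system. Together with (17), this proves the second assertion.

Under the first system, (17) gives $\Pr(\Omega)\ge c$, independently of $\alpha$. By (14), (15) and $J(s)>0$, we have $R_s\ge-C\alpha\zeta$ on all of $M_H$. Since $D_h\le D(f)$,

$$\mathbf ED(\hat f_H)-D_h\ge\mathbf ER_s(\hat f_H)\ge(c-C\alpha)\zeta.$$

Taking $\alpha$ small proves the third assertion. □

### F. Proof of Theorem 3

Use Lemma 2 with $H=h+1$. Let $f'$ be the network chosen from (6). By (1),

$$D^*(\tilde f)\le D^*(\hat f_h)-\tfrac\lambda4\eta^*(f')^2.$$

Hence $\Gamma=D^*(f_h)-D^*(\tilde f)$ satisfies

$$\Gamma\ge D^*(f_h)-D^*(\hat f_h)+\tfrac\lambda4\eta^*(f')^2.$$

If $f_h$ satisfies (6), then $\eta^*(f_h)\le\eta^*(f')$. If it does not, then $D^*(f_h)-D^*(\hat f_h)>\lambda\eta^*(f_h)^2/4$. In both cases,

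$$\Gamma\ge\tfrac\lambda4\max\{\eta^*(f')^2,\eta^*(f_h)^2\}.$$

When $\xi\le\xi_0$, inequality (4) now gives

$$\|\tilde f-f_h\|\le\lambda\eta^*(f')+\|f'-f_h\|\le C\sqrt\Gamma.$$

By (3),

$$D(\tilde f)-D_h\le-\Gamma+C\xi\sqrt\Gamma\le C\xi^2.$$

When $\xi>\xi_0$, the final bound holds because $D$ is bounded. Lemma 2 gives the first assertion.

For the second, the map $w\mapsto\varphi_w$ is uniformly continuous into $L^2(q)$. By (8), there are therefore $w_1,\dots,w_n$ such that no nonzero element of $M_h$ is orthogonal to every $\varphi_{w_i}$. In an $(n+1)$-dimensional span of units, take a sphere centered at zero, so small that its elements satisfy $|\mu|\le1/2$.

Suppose each $\mu$ on this sphere had a unique nearest point $P\mu$ in the compact symmetric set $M_h$. Then $P$ would be continuous and odd. Also $P\mu\ne0$, because $\mu$ correlates with some unit. The map $\mu\mapsto(\langle P\mu,\varphi_{w_i}\rangle)_i$ would be a continuous odd map from an $n$-sphere to $\mathbf R^n\setminus\{0\}$, contrary to the Borsuk–Ulam theorem.

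So some $\mu$ has two different nearest points $f$ and $g$. Consider outputs $\pm1$ with conditional means $\mu\pm(f-g)/\sqrt t$. Compare any $u\in M_h$ with $f$ under the first system and with $g$ under the second. Its two excess discrepancies are nonnegative, and their sum is at least $\|f-g\|^2/\sqrt t$. Inequality (17) completes the proof. □
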